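# The Cost of Normalizing Weighted CFLOBDDs: Kakeya Exponents and Return-Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Context-Free-Language Ordered BDDs (WCFLOBDDs) are made canonical by a rule that normalizes their weights. For ordinary weighted BDDs, the choice of rule does not affect size. We show that for WCFLOBDDs with complex weights it matters exponentially, and we give tight bounds on what is gained by changing the rule or by avoiding it.

First, take the length-$n$ slice of a regular language, in the natural variable ordering, and multiply it by $c^{\mathit{pop}(x)}$. Let $c$ range over a finite set $C$ that generates a torsion-free group. The existing rule can require size $\Omega(n)$. We prove that the optimal exponent over all rules is exactly the arithmetic Kakeya exponent of $C$. It is $1/2$ for $\{1,2\}$ and $2/3$ for $\{1,2,3\}$. For $\{1,2,4,\dots,2^{t-1}\}$, it tends to 1 with $t$ if and only if the arithmetic Kakeya conjecture holds.

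Second, we define a canonical diagram that also has weights on return edges. It is never larger than the WCFLOBDD obtained from any rule, and it has size $O(\log n)$ on all the functions above. For every fixed $d$, it represents in size $O(\log n)$ a function whose WCFLOBDD has size $\Omega(n^d)$ under every rule and every variable ordering. The general form of this gap is tight in the exponent.

## 1 Introduction

A weighted BDD (WBDD) merges two nodes when their functions differ by a scalar. A *normalization rule* decides which multiple the merged node stands for. Because the graph is the same under every rule, the choice is usually treated as a numerical matter.

Sistla, Chaudhuri, and Reps [13] combined such weights with the procedure calls of CFLOBDDs [12], obtaining WCFLOBDDs. They showed that $\mathit{POP}_n(x)=2^{\mathit{pop}(x)}$, where $\mathit{pop}(x)$ is the number of ones in $x$, has a WCFLOBDD of size $\Theta(\log n)$, whereas both parent structures need size $\Omega(n)$. Their rule scales the leftmost nonzero value to 1.

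In a WCFLOBDD, two calls can share a procedure only if the weights inside it agree. The rule therefore controls size. Consider the regular language
$$G=0^*1(0^*\cup 1^*).$$
Its length-$n$ slice has a WCFLOBDD of size $O(\log n)$, as does $\mathit{POP}_n$. Yet their pointwise product needs size at least $n-1$. In a quantum simulation, such a product arises from one layer of identical phase gates.

We ask how much of this loss a better rule can recover, and how much is inherent in using a rule at all. The table summarizes the answers. The first three rows give the largest size over $c$, and their "best rule" entries are tight up to a factor $n^{\varepsilon}$.

| Functions | Rule of [13] | Best rule | Return-edge weights |
|---|---|---|---|
| $G\cdot c^{\mathit{pop}}$, $c\in\{1,2\}$ | $\Omega(n)$ | $n^{1/2}$ | $O(\log n)$ |
| $G\cdot c^{\mathit{pop}}$, $c\in\{1,2,3\}$ | $\Omega(n)$ | $n^{2/3}$ | $O(\log n)$ |
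| $G\cdot c^{\mathit{pop}}$, $c\in\{1,2,4,\dots,2^{t-1}\}$, $t\ge2$ | $\Omega(n)$ | $n^{\alpha_t}$ (§2.2) | $O(\log n)$ |
| $f_{n,d}$ (§4.3), $d$ fixed, best ordering | $\Omega(n^d)$ | $\Omega(n^d)$ | $O(\log n)$ |

The contributions of this paper are as follows.

- For regular languages under a torsion-free finite set of bases, in the natural ordering, we prove a lower bound for all rules and construct a rule that matches its exponent (§3).
- We define canonical *return-weighted CFLOBDDs*, which are never larger than the WCFLOBDDs obtained from any rule (§4.1–4.3).
- We show that size $\sigma\log n$ in the new structure corresponds, in the worst case, to WCFLOBDD size $\sigma^{(1\pm o(1))\log n}$, provided that $\sigma\to\infty$ and $\log\log\sigma=o(\log n)$. The lower bound holds for every rule and every ordering (§4.3).
- We show that a layer of identical NOT or phase gates preserves the size of the new structure. We also canonicalize it with polynomially many operations in the input and output sizes (§5).

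Throughout, weights are complex numbers and occupy unit space. The lower bounds concern canonical WCFLOBDDs, not the unnormalized "mock" diagrams of [13]. Background is in §2, related work in §6, and conclusions in §7.

## 2 Background

Let $n=2^k$ with $k\ge1$. For $v:\{0,1\}^i\to\mathbb C$ and a string $a$ of length at most $i$, the *residual* $v_a$ is $y\mapsto v(ay)$. We write $v\sim v'$ if $v=\lambda v'$ for some $\lambda\ne0$. Zero is thus in a class by itself.

### 2.1 WCFLOBDDs and Normalization Rules

A level-$l$ *grouping* reads $2^l$ variables and ends at one of its *exits*. A level-0 grouping has a 0-edge and a 1-edge, with weights $(lw,rw)$.

A higher grouping calls one grouping, its *A-connection*, on the first half of its variables. The exit reached there selects a *middle vertex*, which calls a *B-connection* on the second half. *Return edges* lead from the exits of each B-connection to the exits of the caller.

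A diagram consists of a level-$k$ head-grouping, a factor weight, and a terminal value 0 or 1 for each exit of the head. Its value on an assignment is the product of the factor weight, the weights on the path, and the terminal value.

The *size* of a diagram is the number of distinct groupings plus the number of their return edges. This is within a constant factor of the measure in [13].

**Definition 2.1.** A *normalization rule* $\nu$ assigns a scalar to every function $v:\{0,1\}^i\to\mathbb C$, $i\ge0$, such that

- $\nu(\lambda v)=\lambda\nu(v)$ for all $\lambda\in\mathbb C$;
- $\nu(v)\neq0$ if $v\ne0$;
- $\nu(v)=v$ if $i=0$.

A rule is an arbitrary choice of a representative $v/\nu(v)$ in each nonzero class of positive arity. It need not be computable. The rule of [13] returns the leftmost nonzero value of $v$.

Given $\nu$ and $f$, weight the decision tree of $f$ as follows. At a node with residual $v\ne0$, the $b$-edge gets weight $\nu(v_b)/\nu(v)$. Edges below a zero residual get weight 0, and the factor weight is $\nu(f)$. Products along paths telescope, so two nodes at the same depth have equal weighted subtrees exactly when their residuals are $\sim$-equivalent.

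Folding this tree as in [13, App. A.1] gives the canonical WCFLOBDD $W_\nu(f)$. Explicitly, each internal node whose depth is a multiple of $2^l$ yields a level-$l$ grouping. If the node's residual is $v$, the grouping consists of

1. the weights on the first $2^l$ plies below the node, and
2. the partition of the strings $a\in\{0,1\}^{2^l}$ into exits according to the class of $v_a$.

Two nodes share a grouping exactly when these data agree. Our lower bounds use one consequence of this description.

**Observation 2.2.** If $v$ is a residual of $f$ with $v_0,v_1\ne0$, then $W_\nu(f)$ has a level-0 grouping with $rw/lw=\nu(v_1)/\nu(v_0)$. Hence $|W_\nu(f)|$ is at least the number of distinct such ratios.

### 2.2 Arithmetic Kakeya Sets

**Definition 2.3.** Let $C\subset\mathbb C^*$ be finite and nonempty. A set $K\subset\mathbb C^*$ is *$(C,N)$-Kakeya* if for every $d\in\{0,\dots,N-1\}$ there is a $\rho(d)\in\mathbb C^*$ such that
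$$\rho(d)\,c^d\in K\qquad\text{for all }c\in C.$$
Let $F_C(N)$ be the least size of such a set.

The function $F_C$ is nondecreasing. It also satisfies $F_C(MN)\le F_C(M)F_C(N)$: for $d=d_1+Md_2$, use $\rho_1(d_1)\rho_2(d_2)^M$. Thus $F_C(N)\le F_C(M)^{\lceil\log_MN\rceil}$ for all $M,N\ge2$, and the *Kakeya exponent*
$$\alpha(C)=\lim_{N\to\infty}\frac{\log F_C(N)}{\log N}=\inf_{N\ge2}\frac{\log F_C(N)}{\log N}$$
exists. In particular, $F_C(N)\ge N^{\alpha(C)}$.

We may take $K$ and $\rho$ inside any subgroup $\Gamma$ that contains $C$. To do so, divide each number by a fixed representative of its $\Gamma$-coset. This map commutes with multiplication by $\Gamma$.

Suppose that $C=\{1,c,\dots,c^{t-1}\}$, where $c$ is not a root of unity. Then $K$ corresponds to a set of integers containing a $t$-term progression of every difference below $N$. Write $\alpha_t$ for the exponent in this case. In the formulation of Green and Ruzsa [4, Conj. 1], the *arithmetic Kakeya conjecture* of Katz and Tao states that $\alpha_t\to1$.

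## 3 Optimal Normalization for Regular Languages

For $L\subseteq\{0,1\}^*$ and $c\ne0$, define $L_{n,c}:\{0,1\}^n\to\mathbb C$ by
$$L_{n,c}(x)=\begin{cases}c^{\mathit{pop}(x)}&x\in L,\\0&\text{otherwise.}\end{cases}$$
This is the result of applying $\mathrm{diag}(1,c)^{\otimes n}$ to the indicator vector of the slice. In this section, variables are read from left to right.

**Theorem 3.1.** *Let $C\subset\mathbb C^*$ be finite and nonempty.*

*(a) For every rule $\nu$ and every $n=2^k$,*
$$\max_{c\in C}|W_\nu(G_{n,c})|\ \ge\ n^{\alpha(C)}/|C|.$$

*(b) Suppose that $C$ generates a torsion-free group. For every $\varepsilon>0$ there is one rule $\nu$ such that, for every regular language $L$ and every $c\in C$,*
$$|W_\nu(L_{n,c})|=O(n^{\alpha(C)+\varepsilon}).$$
*The implied constant depends on $L$, $C$, and $\varepsilon$.*

The hypothesis in (b) holds for every set of positive reals. It also holds for every set of powers of a phase that is not a root of unity.

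*Intuition.* A residual whose support has constant Hamming weight occurs, up to a scalar, for every base $c$. The rule must scale it without knowing $c$. These scales play the role of $\rho(d)$, and the edge weights that result play the role of $K$.

### 3.1 The Lower Bound

**Proof of Theorem 3.1(a).** Let $[y]$ be the indicator function of the single string $y$. For $1\le d<n$, the residual of $G_{n,c}$ after the prefix $0^{n-d-1}1$ is
$$v=c\,[0^d]+c^{d+1}[1^d].$$
Therefore
$$\frac{\nu(v_1)}{\nu(v_0)}=\rho(d)\,c^d,\qquad\text{where }\rho(d)=\frac{\nu([1^{d-1}])}{\nu([0^{d-1}])}.$$
The number $\rho(d)$ does not depend on $c$. So these ratios, taken over all $c\in C$, form a $(C,n)$-Kakeya set. (For $d=0$, any element of the set serves as $\rho(0)$.) By Observation 2.2,
$$\sum_{c\in C}|W_\nu(G_{n,c})|\ge F_C(n)\ge n^{\alpha(C)}.\qquad∎$$

If $\nu([y])=1$ for every string $y$, then $\rho\equiv1$. In that case $|W_\nu(G_{n,c})|\ge n-1$ whenever $c$ is not a root of unity. This covers the rule of [13]. It also covers scaling by the first entry of largest magnitude, and scaling by the Euclidean norm times the leading phase.

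### 3.2 A Matching Rule

Having few distinct weights is not enough, because the *sequences* of weights in higher groupings must also repeat. We first build a scaling sequence that repeats at every level, and then turn it into a rule.

Let $\Gamma$ be the group generated by $C$, and put $\alpha=\alpha(C)$. Since $\Gamma$ is free abelian, choosing logarithms of a basis gives a homomorphism $\mathrm{Log}:\Gamma\to\mathbb C$ with $\exp\circ\,\mathrm{Log}=\mathrm{id}$. For $\gamma\in\Gamma$ and rational $\kappa$, write $\gamma^\kappa=\exp(\kappa\,\mathrm{Log}\,\gamma)$.

**The scaling sequence.** Choose $m=2^\beta\ge2$ and a $(C,m)$-Kakeya set $K\subset\Gamma$ with $|K|\le m^{\alpha+\varepsilon/2}$. After dividing by $\rho(0)$, we may assume that $\rho(0)=1$. Extend $\rho$ to all $i=\sum_j d_jm^j$, written in base $m$, by
$$\rho(i)=\prod_j\rho(d_j)^{m^j}.$$
This is the digit construction used in [4, §5]. Put $\gamma_c(i)=\rho(i)c^i$. Then
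$$\gamma_c(i)=\prod_j\gamma_c(d_j)^{m^j},\qquad\text{with each }\gamma_c(d_j)\in K.\tag{1}$$

A *level-$l$ window* is a sequence $(\gamma_c(i),\gamma_c(i+1),\dots,\gamma_c(i+2^l))$, where $0\le i<n$ and $2^l$ divides $i$.

**Lemma 3.2.** *For each $c\in C$ and $l\le k$, there are $O(n^{\alpha+\varepsilon/2}\log n)$ distinct level-$l$ windows.*

**Proof.** Numbers up to $n$ have at most $D=\lfloor k/\beta\rfloor+1$ digits. By (1), the first entry of a window takes at most $|K|^D\le|K|\,n^{\alpha+\varepsilon/2}$ values.

Let $e=\lfloor l/\beta\rfloor$. The digits of $i$ below position $e$ are zero. For $z<2^l$, adding $z$ to $i$ changes no digit above position $e$. Hence $\gamma_c(i+z)/\gamma_c(i)$ depends only on $z$ and $d_e$.

Adding $2^l$ either changes only digit $e$ or causes a carry. A carry replaces a run of digits $m-1$ by zeros and increments the next digit. Hence $\gamma_c(i+2^l)/\gamma_c(i)$ is determined by $d_e$ and, if there is a carry, by the position and value of that next digit.

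For a given first entry, there are therefore $O(D)$ windows. ∎

**The rule.** For $i\ge1$, let $\kappa(h,i)$ be the fraction closest to $h/i$ among those with denominator at most $i^{1/3}$, breaking ties downward. Put $\kappa(0,0)=0$. For a nonzero function $v$ on $i$ variables with support $S$, use the first case that applies:

1. If $v$ has a constant value $\lambda$ on $S$, and all strings in $S$ have the same Hamming weight $h$, set $\nu(v)=\lambda\,\rho(i)^{\kappa(h,i)}$.
2. If $v(y)=\lambda c^{\mathit{pop}(y)}$ on $S$ for some $c\in C$, set $\nu(v)=\lambda$.
3. Otherwise, let $\nu(v)$ be the leftmost nonzero value of $v$.

In case 2, the support contains two different Hamming weights, since otherwise case 1 would apply. Because $\Gamma$ is torsion-free, $c$ and $\lambda$ are then unique. The three cases are invariant under nonzero scaling, so, with $\nu(0)=0$, this defines a rule. It does not refer to any language.

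**Regular languages.** Fix a deterministic automaton for $L$ with state set $Q$, and fix $c\in C$. Let $S(q,i)$ be the set of length-$i$ strings accepted from $q$. Let $v^{q,i}$ equal $c^{\mathit{pop}(y)}$ on $S(q,i)$ and 0 elsewhere.

**Lemma 3.3.** *There are $I$ and $P$ such that, for $i\ge I$:*

*(i) which sets $S(q,i)$ are empty, and which are equal, depends only on $i\bmod P$;*

*(ii) if $S(q,i)\ne\emptyset$, then $\nu(v^{q,i})=c^{\eta}\gamma_c(i)^{\kappa}$ for rationals $\kappa,\eta$ that depend only on $q$ and $i\bmod P$.*

**Proof.** The pattern of emptiness and equality at length $i+1$ is a function of the pattern at length $i$. There are finitely many patterns, which proves (i).

For (ii), we use two classical results. The letter-count vectors of a regular language form a semilinear set [10], and the semilinear sets are exactly the Presburger-definable sets [3]. Consequently, the least and greatest Hamming weights in $S(q,i)$, viewed as partial functions of $i$, have semilinear graphs.

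A linear set contained in the graph of a function has collinear periods, so it lies on a line. Its first coordinates form an eventually periodic set. Thus, after increasing $I$ and replacing $P$ by a multiple, both functions are undefined or rational affine on each residue class. Two distinct affine functions agree at most once. So, for large $i$ in a class on which $S(q,i)\neq\emptyset$, one of the following holds throughout.

- The set $S(q,i)$ contains different Hamming weights. Case 2 gives $\nu(v^{q,i})=1$, so take $\kappa=\eta=0$.
- All its strings have weight $h=\kappa i+\eta$, for fixed rationals $\kappa,\eta$. Then $|h/i-\kappa|=O(1/i)$. Every other fraction with denominator at most $i^{1/3}$ is at distance $\Omega(i^{-1/3})$ from $\kappa$. Hence $\kappa(h,i)=\kappa$ for large $i$, and case 1 gives
$$\nu(v^{q,i})=c^{\kappa i+\eta}\rho(i)^\kappa=c^\eta\gamma_c(i)^\kappa.\qquad∎$$

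**Proof of Theorem 3.1(b).** Consider a level-$l$ grouping after which $i$ variables remain, so that $2^l$ divides $i$. Its residual is a nonzero scalar times $v^{q,i+2^l}$ for some state $q$.

Each weight inside the grouping is either 0 or of the form
$$c^b\,\nu(v^{q'',j})/\nu(v^{q',j+1}),\qquad i\le j<i+2^l,$$
where $q'\xrightarrow{b}q''$ is the corresponding transition. Two paths reach the same exit exactly when their final states have equal sets $S(\cdot,i)$.

By Lemma 3.3, when $i\ge I$ the grouping is determined by $q$, by $i\bmod P$, and by the window at $i$. The cases $i<I$ add at most $I|Q|$ groupings per level. Every grouping has at most $|Q|^2$ return edges. Summing the bound of Lemma 3.2 over the levels gives size $O(n^{\alpha+\varepsilon/2}\log^2n)$. ∎

When $C=\{c\}$, we can take $\rho(i)=c^{-i}$. There is then one window per level, and the size is $O(\log n)$. For $c=1$, this is the rule of [13]. Thus each base in Theorem 3.1(b) has a rule that is ideal for it alone. The polynomial cost comes entirely from serving several bases with one rule.

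### 3.3 Values of the Exponent

**Proposition 3.4.** *If $C=\{c_0,\dots,c_{t-1}\}$ with $t\ge2$, then $\alpha(C)\le1-1/t$. Equality holds if the numbers $c_j/c_0$, $1\le j<t$, are multiplicatively independent.*

**Proof.** *Upper bound.* Write $d<M^t$ as $u_0+\dots+u_{t-1}$, where $u_j$ is $M^j$ times the $j$-th base-$M$ digit. Put $\rho(d)=\prod_jc_j^{-u_j}$. Then $\rho(d)c_i^d=\prod_j(c_i/c_j)^{u_j}$ does not depend on $u_i$. Hence $F_C(M^t)\le tM^{t-1}$.

*Lower bound.* Dividing $C$ by $c_0$ does not change $F_C$, so let $c_0=1$. Take a $(C,N)$-Kakeya set $K$ inside the group generated by $C$. Write
$$\rho(d)=\prod_{j\ge1}c_j^{-u_j(d)},\qquad u_0(d)=d-\sum_{j\ge1}u_j(d).$$
The $N$ points $u(d)\in\mathbb Z^t$ are distinct, because their coordinate sums differ.

The element $\rho(d)c_i^d\in K$ determines every coordinate of $u(d)$ other than the $i$-th. This is immediate for $i=0$. For $i\ge1$, its exponents give $d-u_i$ and all $u_j$ with $j\notin\{0,i\}$, and hence $u_0$.

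The Loomis–Whitney inequality [7] states that $|U|^{t-1}\le\prod_i|\pi_iU|$ for finite $U\subset\mathbb Z^t$, where $\pi_i$ deletes coordinate $i$. It gives $N^{t-1}\le|K|^t$. ∎

Call the *optimal exponent* of $C$ the infimum of all $\theta$ for which some rule achieves $|W_\nu(L_{n,c})|=O(n^\theta)$ for every regular $L$ and every $c\in C$.

**Corollary 3.5.**

*(a) If $C$ consists of 1 and the first $t-1$ primes, $t\ge2$, its optimal exponent is $1-1/t$.*

*(b) If $C=\{1,2,4,\dots,2^{t-1}\}$, its optimal exponent is $\alpha_t$.*

*(c) The arithmetic Kakeya conjecture is equivalent to the following statement. For every $\varepsilon>0$ there is a $t$ such that no rule represents all of $\mathit{POP}_n^{\,j}\cdot G_{n,1}$, $0\le j<t$, in size $O(n^{1-\varepsilon})$.*

**Proof.** Parts (a) and (b) follow from Theorem 3.1 and Proposition 3.4.

If the conjecture holds, choose $t$ with $\alpha_t>1-\varepsilon$ and apply Theorem 3.1(a). If it fails, the nondecreasing sequence $\alpha_t$ is bounded by $1-2\varepsilon$ for some $\varepsilon>0$. Theorem 3.1(b) then supplies a rule for every $t$. ∎

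Known bounds now transfer to WCFLOBDDs. For example, $\alpha_3\ge6/11$ [6], and $\alpha_t\le1-\Omega(1/\log\log t)$ [4, Thm. 1.2].

## 4 Return-Weighted CFLOBDDs

A rule fixes the scale of each residual once and for all, and those scales enter the weights of every grouping that leads to it. We instead let each grouping choose its own scale for each exit. The caller converts between scales on its return edges.

### 4.1 Basic Structure

**Definition 4.1.** A *mock return-weighted CFLOBDD* is a diagram as in §2.1 in which every return edge also carries a weight.

A grouping $g$ computes an exit $e_g(a)$ and a weight $w_g(a)$. Suppose that it has A-connection $A$ and B-connections $B_j$. For $a=a_1a_2$, let $j=e_A(a_1)$ and $e=e_{B_j}(a_2)$. Then $e_g(a)$ is the target of return edge $(j,e)$, and
$$w_g(a)=w_A(a_1)\,w_{B_j}(a_2)\,r_{j,e},$$
where $r_{j,e}$ is the weight of that edge.

### 4.2 Canonicity

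**Definition 4.2.** Let $u$ map $\{0,1\}^{2^l}$ to a complex vector space. Partition the strings by the $\sim$-class of $u(a)$, and call the lexicographically first string of each part its *leader*. The *profile* of $u$ is the following pair $(e,w)$:

- $e(a)$ is the index of the part containing $a$, with parts ordered by their leaders;
- $w(a)=0$ if $u(a)=0$, and otherwise $u(a)=w(a)\,u(a^*)$, where $a^*$ is the leader of that part.

A profile records exactly which equations $u(a)=\lambda u(a')$, $\lambda\in\mathbb C$, hold. For a residual $v$, let $\Pi_l(v)$ be the profile of $a\mapsto v_a$. It is unchanged when $v$ is multiplied by a nonzero scalar.

We associate a grouping with each profile. At level 0, the profile directly specifies the exits and the two weights. At a higher level:

1. The A-connection is the grouping for the profile of $a_1\mapsto u(a_1\,\cdot)$.
2. For each leader $p$ of that map, the B-connection is the grouping for the profile of $a_2\mapsto u(pa_2)$.
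3. For each leader $q$ of the latter map, the return edge goes to exit $e(pq)$ and has weight $w(pq)$.

**Lemma 4.3.** *This grouping depends only on the profile $(e,w)$, and it computes $(e,w)$.*

**Proof.** The equation $u(a_1\,\cdot)=\lambda u(a_1'\,\cdot)$ is the conjunction of the equations $u(a_1a_2)=\lambda u(a_1'a_2)$. Hence all three steps depend only on the profile.

For the second claim, use induction on the level. Let $p$ be the leader for $a_1$ in step 1, and $q$ the leader for $a_2$ in step 2. Then
$$u(a_1a_2)=w_A(a_1)\,w_B(a_2)\,u(pq).$$
If either scalar is zero, then $u(pq)=0$ as well. So in all cases
$$u(a_1a_2)\sim u(pq).\tag{2}$$
It follows that $e(a_1a_2)=e(pq)$ and $w(a_1a_2)=w_A(a_1)w_B(a_2)w(pq)$. ∎

**Definition 4.4.** The *return-weighted CFLOBDD* $R(f)$ has the grouping for $\Pi_k(f)$ as its head, with equal groupings stored once. Its factor weight is the leftmost nonzero value of $f$, or 0 if $f=0$. The exit for nonzero values has terminal value 1, and the exit for zero has terminal value 0.

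**Theorem 4.5 (Canonicity).** *The diagram $R(f)$ represents $f$. For a fixed ordering, $R(f)$ and $R(f')$ are isomorphic if and only if $f=f'$. The level-$l$ groupings of $R(f)$ correspond one-to-one to the distinct profiles $\Pi_l(v)$, where $v$ ranges over the residuals at depths $0,2^l,\dots,n-2^l$.*

**Proof.** By Lemma 4.3, a profile and its grouping determine each other, and the head computes the profile of $f$. This gives the first two claims. The groupings called by $\Pi_l(v)$ are $\Pi_{l-1}(v)$ and the $\Pi_{l-1}(v_{a_1})$, so the last claim follows by descending through the levels. ∎

### 4.3 Succinctness Gaps

**Theorem 4.6.** *For every function $f$ and rule $\nu$, with the same ordering in both diagrams, let $s=|R(f)|$. Then*
$$s\ \le\ |W_\nu(f)|\ \le\ 2ns\big((s/k)^k+1\big).$$

**Proof.** *Left inequality.* In the grouping of $W_\nu(f)$ at a residual $v\ne0$, the path for $a$ has weight $\omega(a)=\nu(v_a)/\nu(v)$. Thus $v_a=0$ exactly when $\omega(a)=0$, and otherwise $w(a)=\omega(a)/\omega(a^*)$. If $v=0$, all path weights vanish. So the grouping determines $\Pi_l(v)$.

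The two groupings also have the same number of return edges, because both take their middle vertices and exits from the classes of residuals. We have obtained a size-preserving map from the groupings of $W_\nu(f)$ onto those of $R(f)$.

*Right inequality.* Let $s_l$ be the total size of level $l$ of $R(f)$. The residual at a node is the weight accumulated so far times a function of the call stack.

At a fixed depth, the stack is determined by one middle vertex at each level where the path is inside a B-connection. There are therefore at most $\prod_{l=1}^ks_l\le(s/k)^k$ stacks. Counting zero, there are at most $(s/k)^k+1$ classes of residuals at that depth.

A grouping of $W_\nu(f)$ is determined by its level, its depth, and the class of its residual. There are fewer than $2n$ possible pairs of level and depth. By the first part, each grouping has size at most $s$. ∎

We now show that the right inequality is nearly attained, whatever rule and ordering the WCFLOBDD uses.

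**Definition 4.7.** Let $d\ge1$, $r=\lceil\log_2d\rceil$, and $k\ge r+2$. Fix $c\neq0$ that is not a root of unity.

Split $x\in\{0,1\}^{n/2}$ into consecutive segments of lengths $2^{k-2},2^{k-3},\dots,2^r$, followed by one more segment of length $2^r$. The first $d$ bits of each segment except the last are *address bits*. Let $Y(x)$ be the integer spelled in binary by these $d(k-1-r)$ bits. For $z\in\{0,1\}^{n/2}$, put
$$f_{n,d}(x,z)=\begin{cases}1&\mathit{pop}(x)\text{ even},\\ c^{Y(x)}(-1)^{\mathit{pop}(z)}&\mathit{pop}(x)\text{ odd}.\end{cases}$$

*Intuition.* The address is held on the call stack. Whether its weight must be paid is known only at the last bit of $x$. Return edges can pay it one stack frame at a time, whereas a normalized WCFLOBDD must pay it at a single decision.

**Theorem 4.8.**

*(a) In the ordering $x,z$, we have $|R(f_{n,d})|=O(2^dk)$, with an absolute implied constant.*

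*(b) For every rule, every ordering, and every insertion of dummy variables,*
$$|W_\nu(f_{n,d})|\ \ge\ \tfrac14\,2^{d(k-1-r)}.$$

*In particular, for fixed $d$ the two sizes are $O(\log n)$ and $\Omega(n^d)$.*

**Proof.** *Claim (a).* Write $\chi(z)=(-1)^{\mathit{pop}(z)}$. At a fixed depth less than $n/2$, a residual $v$ is determined by the parity $b$ of the prefix and the prefix's contribution $Y_0$ to $Y$.

Different pairs $(b,Y_0)$ give inequivalent residuals. To recover $b$, set the remaining $x$-bits to zero and test whether $v$ depends on $z$. To recover $Y_0$, also set $z=0$ and flip the last bit of $x$, which is not an address bit. The value at odd total parity is $c^{Y_0}$ times the value at even total parity.

We count the profiles at each level according to the block of variables being read.

- *The block ends before the last bit of $x$.* The exits record the block's parity and address bits, and all weights in the profile are 1. So the profile depends only on which positions of the block are address bits. The block lies within one segment, and these positions form a prefix of length $0$, $2^l$, or $d\bmod2^l$. This gives at most three profiles. If the two halves contain $d_1$ and $d_2$ address bits, there are at most $2^{d_1+1}2^{d_2+1}\le2^{d+2}$ return edges.

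- *The block ends at the last bit of $x$.* Here $v_a$ is $1$ or $c^{Y_0+Y_1(a)}\chi$, according to total parity, where $Y_1(a)$ is the block's contribution to $Y$. The factor $c^{Y_0}$ cancels on division by a leader. So the profile depends only on $b$, giving at most two profiles. Above level 0, the first half of the block is of the preceding kind and has at most $2^{d+1}$ exits. Each B-connection has two exits, so there are at most $2^{d+2}$ return edges.

- *The block lies in $z$.* There are two profiles, with weights $1$ and $(-1)^{\mathit{pop}(a)}$. Each has at most one return edge.

The head has two return edges. Summing over the levels proves (a).

*Claim (b).* Let $x_p$ be the last $x$-variable in the ordering. Consider the prefixes that end just before $x_p$, give the other $x$-variables even parity, and set all other variables read so far to zero.

For the residual $v$ of such a prefix, $v_0$ is the constant function $\mathbf 1$, and $v_1=c^{Y}\chi'$. Here $Y$ is evaluated with $x_p=1$, and $\chi'$ is the parity sign of the unread $z$-variables. Hence
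$$\nu(v_1)/\nu(v_0)=c^Y\,\nu(\chi')/\nu(\mathbf 1),$$
and the last factor is the same for all these prefixes.

The strings $x$ with $x_p=1$ and odd parity make up a quarter of $\{0,1\}^{n/2}$. All values of $Y$ have equally many preimages in $\{0,1\}^{n/2}$. So $Y$ takes at least a quarter of its $2^{d(k-1-r)}$ values on these strings, and Observation 2.2 completes the proof. ∎

The same lower bound holds for WBDDs, because the residuals with different $Y$ are inequivalent. It holds for CFLOBDDs because $f_{n,d}$ has at least that many values.

**Corollary 4.9.** *Let $\sigma=\sigma(n)\to\infty$ with $\log\log\sigma=o(\log n)$. For every rule $\nu$, the largest value of $|W_\nu(f)|$ over functions with $|R(f)|\le\sigma\log_2n$ is*
$$\sigma^{(1\pm o(1))\log_2n}.$$
*This holds whether the WCFLOBDD uses the same ordering as $R(f)$ or its best ordering.*

**Proof.** Theorem 4.6 gives the upper bound $2^{k+1}k\sigma(\sigma^k+1)$. For the lower bound, apply Theorem 4.8 with $2^d=\Theta(\sigma)$ small enough to meet the size constraint. Then $d=(1-o(1))\log_2\sigma$ and $r=o(k)$. ∎

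## 5 Operations on Return-Weighted CFLOBDDs

**Gates.** A *monomial gate* is an invertible $2\times2$ matrix that is diagonal or antidiagonal. NOT, the Pauli gates, and all phase gates are examples.

**Theorem 5.1.** *For every monomial gate $M$, we have $|R(M^{\otimes n}f)|=|R(f)|$. Applying $M$ to a single variable at most doubles the size.*

**Proof.** Suppose that monomial gates $M_1,\dots,M_n$ are applied to the variables. Each residual of the result at depth $p$ is a nonzero scalar times $v'=(M_{p+1}\otimes\dots\otimes M_n)v$, for some residual $v$ of $f$ at that depth. For $a\in\{0,1\}^{2^l}$,
$$v'_a=\mu(a)\,T\,v_{a\oplus y}.$$
Here $T$ is an invertible linear map. The mask $y$ and the nonzero scalars $\mu(a)$ depend only on $M_{p+1},\dots,M_{p+2^l}$.

Thus $\Pi_l(v')$ is determined by $\Pi_l(v)$ and this sequence of gates. It has the same number of return edges, since the mask acts separately on the two halves.

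A uniform layer has one such sequence per level, and a single gate has at most two. This proves both upper bounds. Applying $M^{-1}$ gives equality in the uniform case. ∎

**Corollary 5.2.** *For every regular $L$ and every $c\ne0$, we have $|R(L_{n,c})|=O(\log n)$, with a constant that depends only on $L$.*

**Proof.** By Theorem 5.1, we may take $c=1$. Nonzero Boolean residuals are proportional only when they are equal. So at each level, a profile is determined by the entry state and by which sets $S(q,i)$ are empty or equal at the end of the block. There are boundedly many possibilities, each with at most $|Q|^2$ return edges. ∎

**Reduce.** The following procedure adapts the Reduce operation of [12, 13], which processes B-connections before the A-connection.

**Theorem 5.3.** *Given a mock return-weighted CFLOBDD $X$ for $f$, one can compute $R(f)$ in a number of steps polynomial in $|X|+|R(f)|$, counting each exact arithmetic operation or equality test as one step.*

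**Proof.** Call an exit of a grouping $g$ *live* if some path of nonzero weight through $g$ reaches it. Liveness is computed bottom-up.

A *labeling* $\tau$ of $g$ assigns to each exit a scalar multiple of a formal basis vector, with 0 on exits that are not live. It defines the map
$$u(a)=w_g(a)\,\tau(e_g(a)).$$
The procedure $\mathrm{Reduce}(g,\tau)$ returns the grouping $h$ for the profile of $u$, together with the list $\ell$ of the values of $u$ at its leaders. The initial call labels each live exit of the head by its terminal value times the factor weight, using a single basis vector.

*Algorithm.* Level 0 is immediate. At higher levels there are three steps.

1. For each live exit $j$ of $A$, label each live exit $e$ of $B_j$ by $r_{j,e}$ times the label of its target. Call the resulting map $u_j$, and reduce it to obtain $(h_j,\ell_j)$. Now $u_j=0$ exactly when $\ell_j=0$. For $\lambda\ne0$, we have $u_j=\lambda u_{j'}$ exactly when $h_j=h_{j'}$ and $\ell_j=\lambda\ell_{j'}$.

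2. Choose a representative and a fresh basis vector for each nonzero class of the $u_j$. Label each live exit $j$ of $A$ by the multiple that corresponds to $u_j$. The resulting map has the same profile as $a_1\mapsto u(a_1\,\cdot)$, so reducing it gives the A-connection of $h$. The returned list expresses $u(p\,\cdot)$, for each leader $p$, as zero or as a multiple of a representative.

3. For each such $p$, we now know the B-connection, which is some $h_j$ or the all-zero grouping. We also know $u(pq)$ for each leader $q$ of that B-connection. By (2), every leader of $u$ has the form $pq$. Scanning these pairs in lexicographic order therefore gives the exits, the return weights, and $\ell$.

*Cost.* Before each call, rename the basis vectors in order of first use, and rescale them so that each first use has coefficient 1. Cache calls on this normalized labeling, and undo the change in the returned list.

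The pair $(g,h)$ determines the normalized labeling. Indeed, each live exit $e$ has a fixed witness $a$ with $\tau(e)=u(a)/w_g(a)$, so $h$ determines all equations $\tau(e)=\lambda\tau(e')$.

Moreover, every returned $h$ occurs in $R(f)$. This follows by induction from the head, because each $u_j$ in step 1 is $\sim$-equivalent to some $u(a_1\,\cdot)$.

Hence there are at most $|X|\cdot|R(f)|$ uncached calls, and each does polynomial work. ∎

For example, the pointwise product of two diagrams is obtained by pairing their groupings, exits, and return edges, multiplying the paired weights, and calling Reduce. We do not treat addition or matrix multiplication here.

## 6 Related Work

The closest work is [13], which defines WCFLOBDDs, proves canonicity for one rule, and separates them from WBDDs and CFLOBDDs. The hierarchy and the left-to-right folding that we use come from [12, 13]. For unweighted CFLOBDDs, Zhi and Reps [17] prove a tight cubic bound relative to quasi-reduced BDDs. Our counting of groupings through residuals follows their approach. Sistla, Chaudhuri, and Reps [14] examine the role of linear structure in CFLOBDDs. To our knowledge, no earlier work bounds WCFLOBDD size over all normalization rules.

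For flat diagrams, Niemann et al. [9] study normalization schemes, and Definition 2.1 is in the spirit of theirs. Zulehner et al. [18] study how the representation of weights affects accuracy. Vinkhuijzen, Coopmans, and Laarman [16] compare several representations of quantum states. Quist et al. [11] gain succinctness by merging nodes modulo larger groups. Our gain has a different source, since $R(f)$ and $W_\nu(f)$ identify exactly the same residuals. Van den Broeck and Darwiche [15] showed that canonicity can be exponentially costly for sentential decision diagrams. There the cost comes from compression rather than from weights.

Normalization is a form of weight pushing, developed for string automata by Mohri [8] and for tree automata by Hanneforth, Maletti, and Quernheim [5]. Weights on return transitions are standard in weighted visibly pushdown automata [1]. What we add is the canonical form given by profiles and its tight comparison with every rule.

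The exponents $\alpha_t$ and the digit construction are from the additive-combinatorics literature [4, 6]. Cowen-Breen et al. [2] study more general patterns and obtain exponents of the form $1-1/t$ in closely related problems. Proposition 3.4 is an elementary statement of that kind. We prove no new bound on $\alpha_t$. Our contribution is to identify these exponents with the optimal size of a data structure.

## 7 Conclusion

The normalization rule of a WCFLOBDD can change its size exponentially. For regular languages in the natural ordering, under a torsion-free finite set of bases, a carefully chosen rule is always sublinear. Its best possible exponent is the Kakeya exponent of the set. Return-edge weights reduce the size of all these functions to $O(\log n)$ while retaining canonicity. They never increase size, and their largest advantage is $\sigma^{(1\pm o(1))\log n}$ in the range of Corollary 4.9.

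Two questions remain open. We do not know the optimal exponent in Theorem 3.1 when the variable ordering may also be chosen. We have also not implemented return-weighted CFLOBDDs, so their running time and floating-point behavior remain to be measured.
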